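# Very-Low Random Projections: The Sharp Dimension Threshold and the Optimal Number of Voters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A proximity query in $\mathbb{R}^d$ can be answered by a majority vote of $l$ random projections into $t$ dimensions. Zouzias and Vlachos proved that random-sign projections with $t=\Omega(1/\gamma^2)$ correctly order all distances that differ by a factor $1+\gamma$. We show that $t=(1+o(1))/\gamma$ suffices, and that the leading constant $1$ cannot be lowered. For every $t$ above this threshold, $l=O((d+\ln(1/\delta))/(\gamma^2t))$ projections succeed with probability $1-\delta$. For $t\le d/2$ we prove a matching lower bound on $l$ that holds for i.i.d. projections from *every* distribution, even on a dataset of two points.

## 1 INTRODUCTION

The Johnson-Lindenstrauss lemma [8] preserves the distances among $n$ points, up to a factor $1+\gamma$, with one linear map into $O(\gamma^{-2}\log n)$ dimensions. A map into fewer dimensions may misorder many distances, but several such maps can outvote each other's mistakes. Zouzias and Vlachos [15, Theorem 3.1] proved that, with probability $1-\delta$, a majority of $l$ random-sign projections answers all well-separated proximity queries, provided that
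$$t=\Omega(1/\gamma^2)\qquad\text{and}\qquad l=\Omega\Big(\frac{d\ln(d/\gamma^2)}{\gamma^2t}+\ln(1/\delta)\Big).$$

At this value of $t$, each projection already preserves a given distance with high constant probability. A voter needs much less, since it only has to be right more often than wrong. How small can $t$ then be? How many voters are needed, and could another distribution manage with fewer? We find the threshold for $t$, including its leading constant (Theorems 3.1 and 3.2). We also determine the optimal $l$ over all distributions, up to an absolute factor (Theorems 3.1 and 3.3).

## 2 RELATED WORK

Voting over projections goes back to Kleinberg [9], who analyzed one-dimensional, rotation-invariant projections through VC dimension. We use the same tool to pass from one query to all queries. Mendelson [10] approximates Euclidean norms by majorities of random slabs, of which $O(d/\gamma^2)$ suffice in the Gaussian case, and by majorities of ellipsoids built from blocks of $O(1/\gamma^2)$ samples. Cherapanamjeri and Nelson [1] show that among $O(d+\ln(1/\delta))$ Gaussian projections with $t=\Theta(1/\gamma^2)$, most preserve the length of any given vector. Thus the logarithm in [15] was known to be removable for Gaussian matrices at particular values of $t$.

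Minsker [11] uses normal approximation to bound the bias of median-of-means-type estimators with blocks of size $t$ by $O(1/t)$. That idea explains the order $1/\gamma$ of our threshold, but does not give its constant. For the constant we use Esseen's expansion [2], smoothed by a uniform variable as in He and Cheng [7, Lemma 4.2], together with a new inequality for products of two Rademacher sums.

On the negative side, Hardt and Woodruff [6] construct bad queries for a single linear sketch. The attack in [1] on a single projection $G$ uses two antipodal points $\pm u$ and the direction $G^\top Gu$, and our lower bound starts from this configuration. We know of no earlier tight lower bound for a majority of projections drawn from an arbitrary distribution.

## 3 OUR APPROACH

Vector norms are Euclidean, and $c,C$ denote positive absolute constants. A *sign matrix* is a $t\times d$ matrix with entries $\pm1/\sqrt t$. In a *random-sign matrix* the signs are independent and uniform.

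Call a triple $(p,p',q)$ of points of $\mathbb{R}^d$ *$\gamma$-separated* if $p\ne p'$ and $(1+\gamma)\|p-q\|\le\|p'-q\|$. A matrix $G$ *votes correctly* on the triple if $\|G(p-q)\|<\|G(p'-q)\|$. A family $G_1,\dots,G_l$ is *$\gamma$-reliable* if, on every $\gamma$-separated triple, more than $l/2$ of its members vote correctly. Throughout, $0<\gamma,\delta\le1/2$. The three theorems below are proved in the appendix.

**Theorem 3.1.** *For every $\eta>0$ there are $C_\eta,c_\eta>0$ with the following property. Let $G_1,\dots,G_l$ be i.i.d. $t\times d$ random-sign matrices, where*
$$t\ge\frac{1+\eta}{\gamma}+C_\eta\qquad\text{and}\qquad l\ge C_\eta\,\frac{d+\ln(1/\delta)}{\gamma^2t}.\tag{1}$$
*Then, with probability at least $1-\delta$, every $\gamma$-separated triple receives at least $(\frac12+c_\eta\min\{1,\gamma\sqrt t\})\,l$ correct votes. In particular, the family is $\gamma$-reliable. For matrices with i.i.d. centered Gaussian entries, the same holds for every $t\ge1$, with absolute constants.*

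The coefficient of $1/\gamma$ in (1) cannot be taken below $1$, however many voters are used.

**Theorem 3.2.** *(a) If $d\ge2$, $t$ is odd and $t\le1/\gamma$, then no family of sign matrices is $\gamma$-reliable.*

*(b) If $d\ge3$ and $C\le t\le1/(12\gamma)$, with $t$ of either parity, then i.i.d. random-sign matrices are $\gamma$-reliable with probability at most $1/2$, for every $l$.*

The number of voters cannot be reduced by changing their distribution.

**Theorem 3.3.** *Let $d\ge8$ and $1\le t\le d/2$. For every distribution on real $t\times d$ matrices there is a unit vector $u$ with the following property. Suppose that, with probability at least $1-\delta$, a strict majority of $l$ i.i.d. samples votes correctly on every $\gamma$-separated triple $(u,-u,q)$. Then*
$$l\ge c\,\frac{d+\ln(1/\delta)}{\gamma^2t}.$$

**Remark 1.** *By Theorems 3.1 and 3.3, the least number of i.i.d. voters is $\Theta((d+\ln(1/\delta))/(\gamma^2t))$ for all $d\ge8$ and $1\le t\le d/2$. No relation between $\gamma$, $\delta$ and $d$ is assumed.*

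**Discussion:** A vote is the sign of a sum of $t$ independent terms. For triples with distance ratio $1+\gamma$, the suitably normalized sum has mean at least about $\gamma t$. Its median can lie below its mean for two reasons: the terms may be skewed, and they may be concentrated near a lattice. We show that these two effects together move the median by at most $1+o(1)$, uniformly over all triples and all $d$. This gives the threshold $\gamma t=1$.

For Theorem 3.3, we associate with each voter the shortest displacement of the query that makes it err. These displacements have root mean square length $O(\sqrt{t/d})$. We prove that a single displacement, only $O(\sqrt l)$ times as long, makes half of the voters err. A displacement of length at most $1/\gamma$ keeps the triple separated, so $lt/d=\Omega(1/\gamma^2)$.

## 4 CONSEQUENCES FOR VLR-MAP

**Size of the embedding:** The VLR-Map of [15] stores $lt$ coordinates per point. By Theorem 3.1, a budget of $O((d+\ln(1/\delta))/\gamma^2)$ coordinates suffices, and it can be divided into sign projections of dimension as small as about $1/\gamma$. By Theorem 3.3, this budget is necessary for a guarantee over all queries.

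**Answering queries:** The sampling lemma of [15, Lemma 3.2] assumes that the correct answer wins by a margin. Theorem 3.1 supplies such a margin.

**Lemma 4.1.** *Suppose the conclusion of Theorem 3.1 holds and $t\le1/\gamma^2$. Fix a $\gamma$-separated triple, and sample $S\ge\ln(1/\theta)/(2c_\eta^2\gamma^2t)$ voters uniformly with replacement. Their majority is correct with probability at least $1-\theta$.*

*Proof.* Each sampled vote is correct with probability at least $\frac12+c_\eta\gamma\sqrt t$. Hoeffding's inequality bounds the failure probability by $\exp(-2c_\eta^2\gamma^2tS)$. □

## 5 CONCLUSION

Majority voting over sign projections works in dimension $(1+o(1))/\gamma$, quadratically below the dimension required in [15]. Above this threshold, and for $t\le d/2$, no distribution of i.i.d. projections saves more than a constant factor in the number of voters. Three points remain open. For even $t$ we know the threshold only up to a constant factor. Our constant $C_\eta$ comes from a compactness argument and is not explicit. Finally, Theorem 3.3 does not cover families whose members are chosen jointly.

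## APPENDIX

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\sigma=(\sigma_i)$ for independent uniform signs. The *span* of a nonconstant random variable is the largest $h>0$ such that it takes its values in a coset of $h\mathbb{Z}$. The span is $0$ if there is no such $h$.

### A. A single vote

The first lemma is of a known type [2, 7]. We prove it in the form we need.

**Lemma A.1.** *Let $W_n$ be centered random variables with uniformly bounded fourth moments. Suppose they converge in law to $W$, which has variance $s^2>0$, third moment $\kappa$ and span $h$. Let $S_n$ be a sum of $t_n\to\infty$ independent copies of $W_n$, and let $a_n\to a\in\mathbb R$. Then*
$$\mathbb{P}(S_n\le-a_n)\le\frac12+\frac{\kappa/(6s^2)+h/2-a+o(1)}{s\sqrt{2\pi t_n}},$$
*with equality if $h=0$.*

*Proof.* Write $t=t_n$. Let $s_n^2,\kappa_n,\phi_n$ be the variance, third moment and characteristic function of $W_n$. Then $s_n\to s$ and $\kappa_n\to\kappa$. Also $\phi_n$ converges locally uniformly, with two derivatives, to the characteristic function $\phi$ of $W$.

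Let $U$ be independent and uniform on $[-h/2,h/2]$, with characteristic function $\omega$. Let $F_n$ be the distribution function of $S_n+U$, and put
$$E_n(x)=\Phi(y)+\frac{\kappa_n(1-y^2)\varphi(y)}{6s_n^3\sqrt t},\qquad y=\frac{x}{s_n\sqrt t}.$$
We have $\mathbb{P}(S_n\le-a_n)\le F_n(h/2-a_n)$, with equality if $h=0$. So it suffices to show that $\sup|F_n-E_n|=o(t^{-1/2})$.

The Fourier transform of $E_n'$ is $e_n(\xi)=e^{-ts_n^2\xi^2/2}(1+t\kappa_n(i\xi)^3/6)$, and $\sup|E_n'|=O(t^{-1/2})$. For each fixed $R$, the smoothing inequality [3, XVI.3] gives
$$\sup|F_n-E_n|\le\frac1\pi\int_{-R}^R|\phi_n^t\omega-e_n|\frac{d\xi}{|\xi|}+O\Big(\frac1{R\sqrt t}\Big).$$
On a small fixed interval $|\xi|\le\xi_0$, Taylor expansion of $\log\phi_n$ and $\omega$ gives
$$|\phi_n^t\omega-e_n|=O(\xi^2+t\xi^4+t^2\xi^6)\,e^{-ts^2\xi^2/4}.$$
This interval contributes $O(1/t)$. On $\xi_0\le|\xi|\le R$, the function $e_n$ is exponentially small in $t$. So is $\phi_n^t$, except, when $h>0$, within a fixed small distance $\epsilon$ of a nonzero multiple of $2\pi/h$.

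At such a multiple, $\omega=0$ and $(|\phi|^2)''=-2s^2$. On its closed $\epsilon$-neighborhood we therefore have $|\omega|=O(\epsilon)$ and, for large $n$, $(|\phi_n|^2)''\le-s^2$. If $\xi_n$ maximizes $|\phi_n|$ there, then $|\phi_n(\xi)|^2\le1-s^2(\xi-\xi_n)^2/2$. Hence each of these finitely many neighborhoods contributes $O(\epsilon/\sqrt t)$. Multiply by $\sqrt t$ and let $n\to\infty$, then $\epsilon\to0$, then $R\to\infty$. □

For unit vectors $u,v$ with $\rho=\langle u,v\rangle$, define
$$W(u,v)=\langle\sigma,u\rangle\langle\sigma,v\rangle-\rho=\sum_{i<j}B_{ij}\sigma_i\sigma_j,$$
where $B$ is the off-diagonal part of $M=uv^\top+vu^\top$. Its variance and third moment satisfy
$$s^2=\tfrac12\operatorname{tr}B^2\le1+\rho^2,\qquad\kappa=\operatorname{tr}B^3,\qquad|\kappa|\le(\operatorname{tr}B^2)^{3/2}=2\sqrt2\,s^3.\tag{2}$$
Hypercontractivity [12, Theorem 9.21] gives $\|W(u,v)\|_{L^r}\le(r-1)s$ for $r\ge2$. The next lemma is the source of the constant $1$.

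**Lemma A.2.** *Let $u_n,v_n$ be unit vectors, in any dimensions, with $\langle u_n,v_n\rangle\to0$. A subsequence of $W(u_n,v_n)$ converges in law to a variable $W$. If $W$ has variance $s^2>0$, third moment $\kappa$ and span $h$, then*
$$Q:=\frac{|\kappa|}{6s^2}+\frac h2\le1.$$

*Proof.* Order the coordinates so that $u_{n,i}^2+v_{n,i}^2$ is nonincreasing, and hence at most $2/i$. Pad with zeros, and pass to a subsequence that converges coordinatewise to $u,v\in\ell_2$. If $J_n\to\infty$ slowly enough, the first $J_n$ coordinates converge in $\ell_2$, and Lindeberg's theorem applies to the others. Thus $(\langle\sigma,u_n\rangle,\langle\sigma,v_n\rangle)$ converges in law to
$$(X,Y)=\sum_i\sigma_i(u_i,v_i)+N,$$
where $N$ is an independent centered Gaussian vector. This pair has identity covariance, and $W=XY$. All moments converge, so (2) gives $s\le1$ and $|\kappa|/(6s^2)\le\sqrt2s/3$. This settles the case $h=0$.

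Suppose $h>0$. We first show that $N=0$. Otherwise write $N=gb+N'$, where $g$ is standard normal and independent of $N'$, and, say, $b_1\ne0$. Condition on everything except $g$. Then $X$ is a nonconstant affine function of $g$. With positive probability $Y$ is an affine function of $g$ that is not identically zero, since $\mathbb{E}Y^2=1$. So $XY$ is not supported on a countable set, a contradiction.

Hence $u,v$ are orthonormal in $\ell_2$, and $W=W(u,v)$. The second difference of $W$ in $\sigma_i,\sigma_j$ is $4B_{ij}$, so $B_{ij}=hm_{ij}/4$ with $m_{ij}\in\mathbb{Z}$. Put
$$\nu=\sum_{i<j}m_{ij}^2=\frac{16s^2}{h^2},\qquad\Delta=\sum_{i<j<k}m_{ij}m_{jk}m_{ik}.$$
The nonzero $m_{ij}$ are thus the edge weights of a finite graph. Flipping $\sigma_i$ in the all-plus configuration changes $W$ by $-(h/2)\sum_jm_{ij}$, so $\sum_jm_{ij}$ is even. Therefore *the edges of odd weight form an edge-disjoint union of cycles*. In particular, $\nu\ge3$. By (2),
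$$Q=\frac s{\sqrt\nu}\Big(2+\frac{|\Delta|}\nu\Big).\tag{3}$$
Let $D_i=2u_iv_i$ and $r_i=u_i^2+v_i^2$. These are the diagonal entries of $M$ and of the rank-two projection $M^2$. They satisfy $|D_i|\le r_i\le1$, $\sum D_i=0$ and $\sum r_i=2$.

*Case $\nu\ge8$.* Expand $\operatorname{tr}B^3$, using $\operatorname{tr}M^3=0$ and $\sum D_i=0$:
$$\kappa=\sum_iD_i\big(2D_i^2-3r_i+\tfrac67\big).$$
Each summand is at most $\frac67r_i$. For $D_i\ge0$ this holds because $2D_i^2\le3r_i$. For $D_i=-x<0$ the summand is $x(\beta-2x^2)$, where $\beta=3r_i-\frac67\le\frac{15}7r_i$. It is negative if $\beta\le0$. Otherwise it is at most
$$\tfrac23\beta\sqrt{\beta/6}\le\tfrac{10}7r_i\sqrt{5/14}\le\tfrac67r_i.$$
Applying this also with $-v$ in place of $v$ gives $|\kappa|\le12/7$. Consequently
$$Q\le\frac s{\sqrt2}+\min\Big\{\frac{\sqrt2s}3,\frac2{7s^2}\Big\}.$$
The first term of the minimum gives $Q\le1$ for $s\le3\sqrt2/5$. On $[3\sqrt2/5,1]$, the convex function $s/\sqrt2+2/(7s^2)$ has endpoint values $\frac35+\frac{25}{63}$ and $\frac1{\sqrt2}+\frac27$. Both are below $1$.

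*Case $4\le\nu\le7$.* The cycle condition leaves the following graphs.

- For $\nu\in\{4,5\}$: one edge of weight $\pm2$, a 4-cycle or a 5-cycle. Here $\Delta=0$.
- For $\nu=6$: a 6-cycle or two edge-disjoint triangles. Here $|\Delta|\le2$.
- For $\nu=7$: a triangle and one further edge of weight $\pm2$, or seven edges of weight $\pm1$. Here $|\Delta|\le4$, since seven edges span at most four triangles by the Kruskal-Katona theorem [4].

By (3), $Q$ is at most $s$, $7s/(3\sqrt6)$ and $18s/(7\sqrt7)$, respectively. Each of these is at most $1$.

*Case $\nu=3$.* The graph is a triangle, say on $\{1,2,3\}$. Its entries satisfy $|B_{ij}|=w:=h/4$, and $Q=7w/3$.

Suppose the vectors $(u_i,v_i)$, $i\le3$, span a line. Then the leading $3\times3$ block of $M$ has rank one, so all its entries have absolute value $w$. Hence $3w\le\|M\|_{\rm op}=1$.

Otherwise they span $\mathbb{R}^2$, and $B_{ij}=0$ for $i\le3<j$ forces $u_j=v_j=0$ for $j>3$. So $M$ is a singular, traceless $3\times3$ matrix, and expanding its determinant gives $|D_1D_2D_3|=2w^3$. Three reals with sum zero satisfy $(\sum D_i^2)^3\ge54(D_1D_2D_3)^2$, because the cubic with these roots has nonnegative discriminant. Therefore $2=\operatorname{tr}M^2=6w^2+\sum D_i^2\ge12w^2$.

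In both situations $w\le1/\sqrt6$, and $Q\le7/(3\sqrt6)<1$. □

**Lemma A.3.** *For every $\eta>0$ there are $t_\eta,c'_\eta>0$ with the following property. Let $G$ be a random-sign matrix with $t\ge t_\eta$ rows, and let $u,v$ be unit vectors with $\rho=\langle u,v\rangle\ge(1+\eta)/t$. Then*
$$\mathbb{P}(\langle Gu,Gv\rangle>0)\ge\tfrac12+c'_\eta\min\{1,\rho\sqrt t\}.$$

*Proof.* The probability equals $P=\mathbb{P}(S>-\rho t)$, where $S$ is a sum of $t$ independent copies of $W(u,v)$. If the variance $s^2$ of $W(u,v)$ is zero, then $P=1$. Otherwise $\mathbb{E}|W(u,v)|^3\le27s^3$, and the Berry-Esseen theorem, whose constant is below $1$, gives
$$P\ge\Phi(\rho\sqrt t/s)-\frac{27}{\sqrt t}\ge\frac12+\frac13\min\{1,\rho\sqrt t/s\}-\frac{27}{\sqrt t}.$$
Since $s\le\sqrt2$, it follows that
$$P\ge\tfrac12+\tfrac19\min\{1,\rho\sqrt t\}\qquad\text{if }\sqrt t\ge162\text{ and }\rho t\ge162s.\tag{4}$$

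Suppose the lemma is false. Then there are instances with $t_n\ge n$ and $P_n<\frac12+\frac1n\min\{1,\rho_n\sqrt{t_n}\}$. By (4), for large $n$,
$$1+\eta\le\rho_nt_n\le162s_n\le162\sqrt2.$$
Thus $\rho_n\to0$, the $s_n$ are bounded away from zero, and $\limsup\sqrt{t_n}(P_n-\frac12)\le0$. Pass to a subsequence on which $\rho_nt_n\to a\ge1+\eta$ and Lemma A.2 applies. Lemma A.1 then gives
$$\liminf\sqrt{t_n}\big(P_n-\tfrac12\big)\ge\frac{a-Q}{s\sqrt{2\pi}}\ge\frac\eta{s\sqrt{2\pi}}>0,$$
a contradiction. □

### B. Proof of Theorem 3.1

Given a separated triple, put $x=p-q$ and $y=p'-q$. Let $u$ and $v$ be the unit vectors along $y-x$ and $y+x$. Then $G$ votes correctly exactly when $\langle Gu,Gv\rangle>0$, and
$$\rho=\langle u,v\rangle\ge\frac{\|y\|^2-\|x\|^2}{\|y\|^2+\|x\|^2}\ge\frac{(1+\gamma)^2-1}{(1+\gamma)^2+1}\ge\frac\gamma{1+\gamma}.$$
For large $C_\eta$, condition (1) therefore ensures the hypotheses of Lemma A.3.

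For Gaussian $G$, conditioning on $Gu$ shows that a vote is correct with probability at least $\mathbb{E}\Phi(\rho\chi_t)\ge\frac12+c\min\{1,\rho\sqrt t\}$, for every $t\ge1$. Here $\chi_t$ is the length of a standard Gaussian vector in $\mathbb{R}^t$. The rest of the proof covers both kinds of matrices.

We use a standard covariance bound [14, proof of Theorem 4.6.1]. For $N$ independent sign or standard Gaussian vectors $a_i\in\mathbb{R}^d$, and an absolute $c_1>0$,
$$\mathbb{P}\Big(\Big\|\frac1N\sum_ia_ia_i^\top-I\Big\|_{\rm op}>\frac\gamma2\Big)\le2\cdot9^de^{-c_1\gamma^2N}.\tag{5}$$

*Case $\gamma^2t\le8/c_1$.* On each separated triple, a vote is correct with probability at least $\frac12+c''_\eta\gamma\sqrt t$. The sets $\{G:\langle Gu,Gv\rangle>0\}$ are defined by one inequality of degree two in the $2d$ parameters $(u,v)$. By Warren's bound on sign patterns, they form a class of VC dimension $O(d)$ [5].

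For such a class, with probability at least $1-\delta$, all empirical frequencies in $l$ samples are within $C\sqrt{(d+\ln(1/\delta))/l}$ of their probabilities [13]. By (1), this error is at most $c''_\eta\gamma\sqrt t/2$ when $C_\eta$ is large. The claimed margin follows.

*Case $\gamma^2t>8/c_1$.* For each $J\subseteq[l]$ of size $\lceil l/4\rceil$, apply (5) to the rows of the matrices $\sqrt t\,G_k$, $k\in J$. The probability that some $J$ violates the bound is at most
$$2^{l+1}9^de^{-c_1\gamma^2tl/4}\le2\cdot9^de^{-c_1\gamma^2tl/8}\le\delta.$$
Outside this event, for every such $J$ and every separated triple,
$$\frac1{|J|}\sum_{k\in J}\big(\|G_ky\|^2-\|G_kx\|^2\big)\ge\Big(1-\frac\gamma2\Big)\|y\|^2-\Big(1+\frac\gamma2\Big)\|x\|^2>0.$$
So every $J$ contains a correct voter, and more than $3l/4$ of the votes are correct. □

### C. Proof of Theorem 3.2

Let $u$ be a unit vector, let $z\perp u$, and put $q_z=(u-z)/\|u-z\|$. For $z\ne0$,
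$$\frac{\|q_z+u\|}{\|q_z-u\|}=\frac{1+\sqrt{1+\|z\|^2}}{\|z\|}\ge1+\frac1{\|z\|}.$$
Hence $(u,-u,q_z)$ is $\gamma$-separated whenever $\|z\|\le1/\gamma$. A matrix $G$ votes correctly on this triple exactly when
$$\langle Gu,G(u-z)\rangle>0.\tag{6}$$

(a) Take $u=e_1$ and $z=\pm te_2$. The left side of (6) is $1\mp t\langle Ge_1,Ge_2\rangle$, and $t\langle Ge_1,Ge_2\rangle$ is an odd integer. So each sign matrix is correct on at most one of the two triples, and they cannot both receive a strict majority.

(b) Take $q=0$, $p=e_1$ and $p'=(1-\frac1{6t})^{-1/2}y$, where $y=(\frac12,\frac12,\frac1{\sqrt2},0,\dots,0)$. The triple is separated, since $\|p'\|\ge1+1/(12t)$.

The variable $W=\langle\sigma,y\rangle^2-1$ equals $-\frac12$ with probability $\frac12$, and each of $\frac12\pm\sqrt2$ with probability $\frac14$. It has span $0$, variance $5/4$ and third moment $3/2$, so $\kappa/(6s^2)=1/5$. As $\|Gp\|=1$, a vote is incorrect exactly when a sum of $t$ copies of $W$ is at most $-1/6$. By Lemma A.1, this has probability greater than $1/2$ for all large $t$. Then at least half of the voters err with probability at least $1/2$. □

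### D. Proof of Theorem 3.3

Say that $z$ *defeats* a list $Y_1,\dots,Y_l$ of nonzero vectors if $\langle Y_k,z\rangle\ge\|Y_k\|^2$ for at least $l/2$ indices $k$. The main step does not depend on the dimension.

**Lemma D.1.** *There is an absolute constant $K$ with the following property. Let $Y_1,\dots,Y_l$ be i.i.d. nonzero vectors in a Euclidean space, with $\mathbb{E}\|Y_1\|^2\le\mu^2$. With probability at least $3/4$, the list is defeated by some $z$ with $\|z\|\le K\mu\sqrt l$.*

*Proof.* We use a double sample. Fix nonzero vectors $y_1,\dots,y_{2l}$, put $L^2=\sum\|y_i\|^2$, and arrange them in uniformly random order as $Y_1,Y_1',\dots,Y_l,Y_l'$.

*Claim. For an absolute $K_0$, with probability at least $0.97$, one of the lists $(Y_k)$ and $(Y_k')$ is defeated by a vector of norm at most $K_0L$.*

The claim implies the lemma with $K=10K_0$. Indeed, when the $y_i$ are i.i.d., the two lists are independent samples, and $\mathbb{P}(L>10\mu\sqrt l)\le0.02$. So the square of the failure probability in the lemma is at most $0.05<1/16$.

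To prove the claim, define for each $y$ among the $y_i$
$$\hat y=\frac y{(\sum_i\langle y,y_i\rangle^2)^{1/2}},\qquad\lambda(y)=\langle\hat y,y\rangle\in(0,1],\qquad H=\sum_{i=1}^{2l}\lambda(y_i).$$
The condition $\langle y,z\rangle\ge\|y\|^2$ becomes $\langle\hat y,z\rangle\ge\lambda(y)$. Let $g=\sum g_iy_i$, where the $g_i$ are i.i.d. standard normal and independent of the order. Then $\mathbb{E}\|g\|^2=L^2$, and each $\langle\hat y_i,g\rangle$ is standard normal. Put $\psi=2\Phi-1$, $c_0=\psi'(31)$ and $C_1=2800/c_0$. The function $\psi$ is odd, increasing and 1-Lipschitz.

*Case 1: $H\le C_1\sqrt l$.* Here a random direction works. Let $R=1600C_1$ and
$$F=\sum_{k=1}^l\operatorname{sgn}\langle Y_k,g\rangle,\qquad N=\#\{i\le2l:|\langle\hat y_i,g\rangle|<\lambda(y_i)/R\}.$$
Then $\mathbb{E}N\le H/R$. If $|F|\ge2N$, one of $\pm Rg$ defeats $(Y_k)$, because $(l+|F|)/2-N\ge l/2$.

Condition on $g$, and let $r$ of the $2l$ numbers $\langle y_i,g\rangle$ be positive. If $F$ can take a value $j$ with $|j|\le l/2$, then $\min\{r,2l-r\}\ge l/4$. Using $\binom nk\le2^n/\sqrt n$ and $\binom{2l}l\ge4^l/(2\sqrt l)$, we obtain
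$$\mathbb{P}(F=j\mid g)=\frac{\binom r{(l+j)/2}\binom{2l-r}{(l-j)/2}}{\binom{2l}l}\le\frac{2\sqrt l}{\sqrt{r(2l-r)}}\le\frac4{\sqrt l}.$$
Hence $\mathbb{P}(|F|<2N\mid g)\le16N/\sqrt l$, a bound that is trivial when $2N>l/2$. Averaging gives $\mathbb{P}(|F|<2N)\le0.01$. Also $\mathbb{P}(\|g\|>10L)\le0.01$. The claim follows for $K_0\ge10R$.

*Case 2: $H>C_1\sqrt l$.* We first derive a deterministic property of any list $(Y_k)$ that is not defeated within radius $K_0L$. For $z\ne0$, the vector $K_0Lz/\|z\|$ does not defeat the list, so
$$\sum_k\operatorname{sgn}\langle Y_k,z\rangle\le2\,\#\Big\{k:0\le\langle\hat Y_k,z\rangle<\frac{\lambda(Y_k)\|z\|}{K_0L}\Big\}.\tag{7}$$
Fix $m$ with $\|m\|\le15L$, and take $z=m+g$. For a given $k$, write $g=\xi e+g'$, where $\xi=\langle\hat Y_k,g\rangle$, the vector $e$ is deterministic, and $g'$ is independent of $\xi$. Then $\|e\|^2+\mathbb{E}\|g'\|^2=L^2$.

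Given $g'$, on $\{j\le|\xi|<j+1\}$ the event counted in (7) confines $\xi$ to an interval of length $\lambda(Y_k)(j+16+\|g'\|/L)/K_0$. The probability of the event is therefore at most
$$\frac{\lambda(Y_k)}{K_0}\sum_{j\ge0}(j+17)\varphi(j)\le\frac{13\lambda(Y_k)}{K_0}.$$
Averaging (7) over $g$ yields
$$\sum_k\psi(\langle\hat Y_k,m\rangle)\le\frac{26}{K_0}\sum_k\lambda(Y_k)\qquad\text{for all }\|m\|\le15L.\tag{8}$$

Now put $X_k=Y_k-Y_k'$ and $m=\sum_kX_k$, and define
$$T=\sum_k\Big[\psi(\langle\hat Y_k,m\rangle)+\psi(\langle\hat Y_k',-m\rangle)\Big].$$
If neither list is defeated and $\|m\|\le15L$, then (8) gives $T\le26H/K_0$. We show that, with probability at least $0.97$, both $\|m\|\le15L$ and $T\ge c_0H/4$. This proves the claim for $K_0>104/c_0$.

Call the exchange of $Y_k$ and $Y_k'$ *swap $k$*. It preserves the distribution of the order and negates $X_k$. Hence $\mathbb{E}\|m\|^2=\sum\mathbb{E}\|X_k\|^2\le2L^2$, and $\mathbb{P}(\|m\|>15L)\le0.01$.

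If $Y$ and $Z$ occupy two distinct positions of the order, then
$$\mathbb{E}[\langle\hat Y,Z\rangle^2\mid Y]\le\frac1{2l-1}\le\frac1l.\tag{9}$$
Let $b_k=\langle\hat Y_k,m-X_k\rangle$ and $b_k'=\langle\hat Y_k',m-X_k\rangle$. In their second moments the cross terms vanish by swapping. So (9) gives $\mathbb{E}[b_k^2\mid Y_k]\le4$ and $\mathbb{E}[b_k'^2\mid Y_k']\le4$. Moreover,
$$\langle\hat Y_k,m\rangle=b_k+\lambda(Y_k)-\langle\hat Y_k,Y_k'\rangle,\qquad\langle\hat Y_k',-m\rangle=-b_k'+\lambda(Y_k')-\langle\hat Y_k',Y_k\rangle.$$
It follows that $T\ge V+\sum_kA_k-E$, where
$$\begin{aligned}
V&=\sum_k\big[\psi(b_k+\lambda(Y_k))-\psi(b_k)\big]+\sum_k\big[\psi(-b_k'+\lambda(Y_k'))-\psi(-b_k')\big],\\
A_k&=\psi(b_k)-\psi(b_k'),\\
E&=\sum_k\big(|\langle\hat Y_k,Y_k'\rangle|+|\langle\hat Y_k',Y_k\rangle|\big).
\end{aligned}$$

Every term of $V$ is nonnegative. A term whose $b$ satisfies $|b|\le30$ is at least $c_0$ times its weight $\lambda$. The other terms have expected total weight at most $4H/900$. By Markov's inequality, $V\ge c_0H/2$ with probability at least $0.99$.

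For $j\ne k$, let $A_k^{(j)}$ be $A_k$ computed with $m-X_k-X_j$ in place of $m-X_k$. Both $A_k$ and $A_k^{(j)}$ change sign under swap $k$, and $A_k^{(j)}$ is unchanged by swap $j$. So the products $A_k^{(j)}A_j$, $A_kA_j^{(k)}$ and $A_k^{(j)}A_j^{(k)}$ have mean zero. By (9),
$$\|A_k-A_k^{(j)}\|_{L^2}\le\|\langle\hat Y_k,X_j\rangle\|_{L^2}+\|\langle\hat Y_k',X_j\rangle\|_{L^2}\le4/\sqrt l.$$
Therefore
$$\mathbb{E}A_kA_j=\mathbb{E}(A_k-A_k^{(j)})(A_j-A_j^{(k)})\le16/l.$$
Since $|A_k|\le2$, we get $\mathbb{E}(\sum A_k)^2\le20l$. Also $\mathbb{E}E\le2\sqrt l$ by (9). Thus $|\sum A_k|+E\le700\sqrt l$ with probability at least $0.99$.

On the intersection of the three events, $\|m\|\le15L$ and $T\ge c_0H/2-700\sqrt l\ge c_0H/4$. □

*Proof of Theorem 3.3.* The zero matrix never votes correctly. Replacing it by a fixed nonzero matrix can only help the vote, so we assume $G\ne0$.

Fix $G$. Since $t<d$, almost every unit vector $u$ fails to be an eigenvector of $G^\top G$. For such $u$, write $G^\top Gu=\alpha u+b$, with $\alpha>0$ and $0\ne b\perp u$. Put $Y=\alpha b/\|b\|^2\in u^\perp$. By (6),
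$$G\text{ votes incorrectly on }(u,-u,q_z)\iff\langle Y,z\rangle\ge\|Y\|^2.\tag{10}$$
The length $\|Y\|$ is the cotangent of the angle between $u$ and $G^\top Gu$. Let $\Pi$ be the orthogonal projection onto a $t$-dimensional subspace containing the rows of $G$. Then $\|Y\|^2\le\|\Pi u\|^2/\|u-\Pi u\|^2$.

For uniform $u$, the last quantity is a ratio of independent chi-square variables with $t$ and $d-t$ degrees of freedom. Its mean is $t/(d-t-2)\le4t/d$. By Fubini's theorem we can fix $u$ so that, for random $G$, the vector $Y$ is almost surely defined and $\mathbb{E}\|Y\|^2\le4t/d$.

*Dependence on $d$.* If $2K\sqrt{tl/d}\le1/\gamma$, then Lemma D.1 and (10) show that the vote fails on some separated triple with probability at least $3/4>\delta$. Hence
$$\gamma^2tl\ge d/(4K^2).\tag{11}$$

*Dependence on $\delta$.* Let $f(x)$ be the probability that a given coordinate of a uniform point on the unit sphere of $u^\perp$ is at least $x$. This coordinate has density $c_d(1-r^2)^{(d-4)/2}$ on $[-1,1]$, where $c\sqrt d\le c_d\le\sqrt{d/(2\pi)}$. So $f$ is convex and nonincreasing on $[0,\infty)$.

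Let $z$ be uniform on the sphere of radius $1/\gamma$ in $u^\perp$. By (10) and Jensen's inequality, a voter errs with probability
$$\mathbb{E}f(\gamma\|Y\|)\ge\pi_0:=f(x),\qquad x=2\gamma\sqrt{t/d}\le1/\sqrt2.$$
Fix a $z$ on which the error probability is at least $\pi_0$.

If $dx^2\le1$, the bound on the density gives $4\pi_0(1-\pi_0)=1-(1-2\pi_0)^2\ge1-2dx^2/\pi$. If $dx^2>1$, integrating the density over $[x,x+1/(2\sqrt d)]\subseteq[0,\min\{0.9,1.5x\}]$ gives $\pi_0\ge ce^{-Cdx^2}$. In both cases, after enlarging $C$,
$$4\pi_0(1-\pi_0)\ge e^{-C\gamma^2t}.$$
Let $\mathcal A$ be the event that at least half of $l$ independent coins show heads. Comparing fair coins with coins of bias $\pi_0$ by the Cauchy-Schwarz inequality,
$$\tfrac14\le\mathbb{P}_{1/2}(\mathcal A)^2\le\mathbb{P}_{\pi_0}(\mathcal A)\,\big(4\pi_0(1-\pi_0)\big)^{-l}.$$
The vote fails on $(u,-u,q_z)$ with probability at least $\mathbb{P}_{\pi_0}(\mathcal A)$, so $\delta\ge\frac14e^{-C\gamma^2tl}$. Equivalently, $C\gamma^2tl\ge\ln(1/\delta)-\ln4$. Together with (11) and $d\ge8$, this gives $\gamma^2tl\ge c\,(d+\ln(1/\delta))$. □
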